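# How Far Can a Model Travel without Forgetting? Explicit, Data-Independent Length Bounds for Piecewise Polynomial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated and continual learning methods such as GradMA and GEM fight catastrophic forgetting by reweighting gradients until the update conflicts with no worker. The weights can be unbounded and discontinuous, and the existing analysis of GradMA assumes that the resulting correction is small. We show that no control on the weights is needed once forgetting is prevented exactly.

For $N$ polynomial losses of degree at most $D$ on $\mathbb R^d$, every trajectory in the unit ball that descends along nonnegative combinations of the gradients and increases no loss has length at most $N^d\,2^{O(d^4)}D^{O(d^2)}$. The bound is independent of the coefficients, and hence of the data and their heterogeneity. It extends to continuous piecewise polynomial losses, with $N$ replaced by the total number of pieces. Conversely, for $d\ge3$ and $N\ge3d$, cubic losses can force length $\frac1{16}\lfloor N/d\rfloor^{\lfloor(d-1)/2\rfloor}$.

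As an application, we give a variant of GradMA's server rule for smooth losses of this kind, with exact gradients, full memory and a bounded sublevel set. It never increases any worker's loss, and its iterates converge under every participation pattern.

## 1 Introduction

Federated Learning (FL) trains one model on the losses $f_1,\dots,f_N$ of many workers. When the data are heterogeneous and few workers are active per round, an update that helps the active workers can undo what was learned for the others. GradMA, proposed by Luo, Li, Lan and Gao [1] and modeled on GEM [2], counters this forgetting with memory. The server stores the workers' updates and solves a quadratic program (QP) that removes every conflict with them.

The convergence theorem in [1] assumes bounds on the size of the QP corrections (its Assumptions 4 and 5), and the stated rate lets these bounds vanish with the horizon. It therefore describes the regime in which the QP does little. The basic question remains: what does forbidding forgetting do to training when the corrections are large?

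For a single loss, the corresponding question has a classical answer. Bounded gradient trajectories of an analytic function have finite length [3], and their lengths are uniformly bounded on bounded sets [4]. For a polynomial on the unit ball, D'Acunto and Kurdyka [5] gave an explicit bound in terms of the degree and the dimension alone. A length bound rules out cycling and gives convergence of the model itself.

With several losses, the trajectory descends a different combination of them at every moment. Moreover, the values at Pareto-stationary points form a continuum, whereas a single polynomial has finitely many critical values. We overcome both obstacles by using the order structure of the problem: the models on a run without forgetting form a *chain* for Pareto dominance.

Our contributions are as follows:

- We prove an explicit length bound for all no-forgetting trajectories of piecewise polynomial losses in the unit ball (Theorem 1). It is polynomial in the degree and the number of pieces for fixed dimension. It is uniform over the coefficients, the initial model and the weights. The main tool shows that every long chain in a bounded basic open semialgebraic set has a gap crossed by a nearly monotone curve of bounded degree (Lemma A.2).
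- We show that the worst-case length grows like $N^{\Theta(d)}$ as $N\to\infty$, already for cubic losses in dimension $d\ge3$ (Theorem 3). Gradient flow on the average loss has a bound independent of $N$, so this growth is a real cost of not forgetting.
- We add a staleness margin to GradMA's QP. For smooth losses in our class, with exact gradients and a bounded sublevel set, the resulting method has zero forgetting and convergent iterates. Its rate to Pareto stationarity needs no assumption on heterogeneity or on the size of the corrections (Corollary 2).

## 2 Related Work

**Conflict-free updates.** GEM [2] and GradMA [1] project an update onto the cone of non-conflicting directions. Multiobjective steepest descent, or MGDA [6, 7], uses the shortest convex combination of the gradients. Hu, Ho and Yu [8] analyze many such aggregators in one framework. For nonconvex losses, the standard guarantee is Pareto stationarity of order $T^{-1/2}$ at the best of $T$ iterates [9], which gives no length bound. Convergence of trajectories for convex losses is studied in [10].

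**Length of gradient trajectories.** The closest earlier result is [5], which gives length of order $D^{d-1}$ for one polynomial in fixed dimension. Absil, Mahony and Andrews [11] treat descent under an angle condition, and Josz [12] proves uniform length bounds for the gradient method. All of these concern one objective. For convex losses, no-forgetting gradient flows are self-contracted, so their length in the unit ball is bounded in terms of $d$ alone [13]. We are not aware of a published explicit length bound for two or more nonconvex losses.

**Tools.** Lemma A.1 is in the spirit of the monotone cells of Basu, Gabrielov and Vorobjov [14]. Its proof combines a mountain-pass argument with a nonlinear form of conformal decomposition [15]. Lemma B.2 is a version for chains of Yomdin's quantitative Sard theorem [16]. The lower bound uses the sawtooth expansion of the parabola [17] and the idea of deformed products of polytopes [18]. The quadratic margin in our algorithm follows the moving balls method [19].

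## 3 Preliminaries

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. Vectors are compared coordinatewise, and $y<y'$ means strict inequality in every coordinate.

The losses $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$ are continuous and are built from smooth *pieces* $q_1,\dots,q_P$. Each piece $q_l$ belongs to one worker $i(l)$, and at every point each loss equals one of its own pieces. A piece is *active* at $x$ if $q_l(x)=f_{i(l)}(x)$. For polynomial losses, $P=N$.

Let $\mathcal G(x)$ be the convex cone generated by the gradients of the active pieces. Each $f_i$ is locally Lipschitz, and its Clarke subgradients at $x$ lie in $\mathcal G(x)$ [20, Ch. 4]. We call $x$ *Pareto stationary* if $0$ is a convex combination of the active gradients. For differentiable losses we also write
$$\pi(x)=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f_1(x),\dots,\nabla f_N(x)\}\big).$$

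**Definition 1.** A locally absolutely continuous curve $x(t)$ is a *no-forgetting trajectory* with angle constant $a\in(0,1]$ if:

1. every $f_i(x(t))$ is nonincreasing;
2. for almost every $t$ with $\dot x\ne0$, some nonzero $v\in\mathcal G(x(t))$ satisfies $\langle v,-\dot x\rangle\ge a\|v\|\|\dot x\|$.

The correction used in [1, 2] is
$$\mathrm{QP}(p,M)=\arg\min\{\|\tilde p-p\|:M^\top\tilde p\ge0\}=p+Mz^\star,\qquad z^\star\in\arg\min_{z\ge0}\|p+Mz\|.$$
For smooth losses with average $f$, every solution of $\dot x=-\mathrm{QP}(\nabla f,[\nabla f_1,\dots,\nabla f_N])$ is therefore a no-forgetting trajectory with $a=1$. So is every solution of the MGDA flow.

## 4 Proposed Approach: Gradient Memory with a Margin

GradMA's constraints use stale vectors and hold only to first order, so a loss can still increase. We make them exact by attaching to each stored gradient $g_i$ a radius $r_i$ that bounds its error. Below, $L$ is the smoothness constant and $\mathcal S_t$ is the set of active workers.

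> **Algorithm 1.** Initialize $g_i=\nabla f_i(x_0)$ and $r_i=0$ for all $i$. For $t=0,1,\dots$:
>
> 1. **On workers:** each $i\in\mathcal S_t$ returns $\nabla f_i(x_t)$.
> 2. **On server:** set $g_i\leftarrow\nabla f_i(x_t)$ and $r_i\leftarrow0$ for $i\in\mathcal S_t$.
> 3. Using the history so far, choose any proposal $m_t=\sum_i\omega_ig_i$ with $\omega\ge0$ and $\sum_i\omega_i\ge1/(4L)$.
> 4. Let $p_t$ be the projection of $m_t$ onto the convex set
> $$\{p:\ \langle p,g_i\rangle\ge2(r_i+L\|p\|)\|p\|\ \text{ for all }i\}.\tag{1}$$
> 5. Set $x_{t+1}=x_t-p_t$, and $r_i\leftarrow r_i+L\|p_t\|$ for all $i$.

Replacing the right-hand side of (1) by zero gives the QP above. The proposal can be a scaled average of the active gradients. It can also include momentum, after projection onto the cone generated by the $g_i$.

## 5 Convergence Results

**Assumption 1** (Model class). One of the following holds.

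(a) Every piece is a polynomial of degree at most $D$, where $D\ge1$.

(b) Every piece has the form $q(\cdot\,;\xi)$ with $\xi\in[-1,1]^e$, for one fixed real analytic function $q$ on $\mathbb R^d\times\mathbb R^e$.

Case (a) covers ReLU networks with squared loss. The pieces correspond to activation patterns, and $D$ is twice the depth. Case (b) covers cross-entropy and analytic activations for bounded datasets of a given size, with $\xi$ encoding the data and the pattern.

In what follows, $\Lambda$ denotes the constant constructed in Appendix B. In case (a),
$$\Lambda\le2^{Cd^4}D^{Cd^2}$$
for an absolute constant $C$. In case (b), $\Lambda$ is finite and depends only on $q$, but is not explicit.

**Theorem 1.** *Under Assumption 1, every no-forgetting trajectory in $\mathbb B$ with angle constant $a$ has length at most $P^d\Lambda/a$.*

In case (a), rescaling gives the bound $RP^d\Lambda/a$ in any ball of radius $R$.

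Theorem 1 follows from a Kurdyka–Łojasiewicz inequality for the output of the QP. For pieces $q_1,\dots,q_r$, put
$$s(x)=\big\|\mathrm{QP}(\nabla q_1,[\nabla q_2,\dots,\nabla q_r])\big\|=\min_{z\ge0}\Big\|\nabla q_1(x)+\sum_{j\ge2}z_j\nabla q_j(x)\Big\|.$$
A set is a *chain* for these pieces if the vectors $(q_1,\dots,q_r)$ at any two of its points are comparable.

**Theorem 2.** *Let Assumption 1 hold and $r\le d+1$. For every chain $\mathcal C\subset\mathbb B$ there is a Borel function $\psi:\mathbb R\to[0,\infty]$ such that*
$$\int_{\mathbb R}\psi\le\Lambda\qquad\text{and}\qquad\frac1{s(x)}\le\psi(q_1(x))\quad\text{for all }x\in\mathcal C.$$

The function $\psi$ has to depend on the chain. For $q_1=x_1x_2$, $q_2=x_2$ and $q_3=-x_2$ we have $s=|x_2|$. A common $\psi$ would then satisfy $\psi(u)\ge1/(2u)$ for small $u>0$, and would not be integrable.

The same proof bounds the number of plateaus that a strictly improving sequence of models can visit.

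**Corollary 1.** *Under Assumption 1, a sequence of Pareto-stationary points in $\mathbb B$ along which all losses strictly decrease has at most $P^{d+1}\Lambda$ terms.*

For Algorithm 1 we need two further assumptions.

**Assumption 2** ($L$-smooth). Each $f_i$ is continuously differentiable, with $L$-Lipschitz gradient on $\mathbb B$, where $L>0$.

**Assumption 3** (Bounded sublevel set). The set $\{x:f_i(x)\le f_i(x_0)\text{ for all }i\}$ lies in the interior of $\mathbb B$.

**Corollary 2.** *Under Assumptions 1–3, for every sequence $(\mathcal S_t)$, Algorithm 1 satisfies $f_i(x_{t+1})\le f_i(x_t)$ for all $i$ and $t$, and*
$$\sum_{t\ge0}\|x_{t+1}-x_t\|\le2P^d\Lambda.$$
*Hence $x_t$ converges to some $x_\infty$. If every worker is active infinitely often, then $\pi(x_\infty)=0$. If each $\mathcal S_t$ is a uniform $S$-subset independent of the past, then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\pi(x_t)\le\frac{14LN(1+\log N)P^d\Lambda}{ST}.$$

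Pareto stationarity cannot be replaced by stationarity of the average loss. Between the minimizers of two convex parabolas on the line, every move increases one of them.

The proofs are in the Appendix.

## 6 Worst-Case Study

**Theorem 3.** *Let $d\ge3$ and $N\ge3d$. There are $N$ polynomial losses of degree at most $3$ and a no-forgetting trajectory in $\mathbb B$, with $a=1$, that has the following property. Every absolutely continuous curve with the same endpoints along which no loss increases has length at least*
$$\tfrac1{16}\lfloor N/d\rfloor^{\lfloor(d-1)/2\rfloor}.$$

The next two subsections prove this theorem.

### 6.1 Setup

Put $k=\lfloor(d-1)/2\rfloor$, $n=\lfloor N/d\rfloor\ge3$ and $M=n^k$. Let $h(z)=z(1-z)$, and let $\vartheta(z)$ be the distance from $z$ to the nearest even integer. The three-dimensional polytope
$$\mathcal P=\operatorname{conv}\{(j/n,\ h(j/n),\ \vartheta(j)):j=0,\dots,n\}$$
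has at most $2n-2$ facets.

For $z\in[0,1]$, set $t_0=z$, and let $\mathcal V(z)$ consist of all $(e_1,t_1,\dots,e_k,t_k)$ with
$$(t_{l-1},e_l,t_l)\in\mathcal P\quad(1\le l\le k),\qquad\sum_{l=1}^k\frac{e_l}{n^{2(l-1)}}\ge h(z)-\frac1{4M^2}.\tag{2}$$

Use coordinates $x=(z,u,y)\in\mathbb R\times\mathbb R\times\mathbb R^{2k-1}$. To each point of $\mathcal V(z)$ assign the *velocity*
$$(\dot z,\dot u,\dot y)=\big(1,\ M(t_k-\tfrac12),\ d^{-1/2}(e_1,t_1,\dots,t_{k-1},e_k)\big).$$
In these terms, each inequality in (2) reads $\alpha(z)+\beta\dot u+\langle\gamma,\dot y\rangle\le0$, where $\alpha$ has degree at most two and $\beta,\gamma$ are constant. For each inequality, introduce the loss
$$\int_0^z\alpha+\beta u+\langle\gamma,y\rangle.$$
Finally, add the loss $-z$. This gives at most $k(2n-2)+2\le N$ losses. Repeated losses and an unused coordinate bring the counts to exactly $N$ and $d$.

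### 6.2 Analysis

Let $z_0=z$ and $z_l=\vartheta(nz_{l-1})$, so that $z_k=\vartheta(Mz)$. Consider the *canonical point*
$$t_l=z_l,\qquad e_l=h(z_{l-1})-h(z_l)/n^2.$$
Each of its triples lies on the segment between two consecutive generators of $\mathcal P$. The sum in (2) telescopes to $h(z)-h(z_k)/M^2$. Since $h\le1/4$, the canonical point belongs to $\mathcal V(z)$.

We claim that every point of $\mathcal V(z)$ satisfies
$$2(t_k-\tfrac12)(z_k-\tfrac12)\ge(z_k-\tfrac12)^2.\tag{3}$$
Define $H_k=0$, $H_{l-1}=e_l+H_l/n^2$ and $V_l=t_l(1-2z_l)+z_l^2-H_l$. By (2), $V_0\le1/(4M^2)$. Write $(t_{l-1},e_l,t_l)$ as the mean of a generator with random index $j$. Then
$$\mathbb E(j-nz_{l-1})^2=n^2V_{l-1}+H_l,\qquad\mathbb E(\vartheta(j)-z_l)^2=V_l+H_l.$$
Since $\vartheta$ is 1-Lipschitz, $V_l\le n^2V_{l-1}$. Thus $V_k\le1/4$, which is (3).

The polytope $\mathcal V(z)$ is nonempty and bounded. Hence the cone $\{v:\langle\nabla f_i,v\rangle\le0\text{ for all }i\}$ in $\mathbb R^{2k+1}$ is generated by the velocities. By (3), and because $\dot y\ge0$, the canonical velocity $v^\ast(z)$ has nonnegative inner product with every velocity. Farkas' lemma gives $-v^\ast(z)\in\mathcal G(x)$.

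The curve with $x(0)=0$ and $\dot x(t)=v^\ast(t)$ on $[0,1]$ is therefore a no-forgetting trajectory with $a=1$. Along it $|u|\le1/8$ and $\|y\|\le1$, so it stays in the ball of radius $2$.

Now take any curve with the same endpoints along which no loss increases. Its coordinate $z$ is nondecreasing from $0$ to $1$, and (3) gives $|\dot u|\ge\frac M2|\vartheta(Mz)-\frac12|\,\dot z$. Its length is thus at least $M/8$. Scaling space by $1/2$ proves Theorem 3. ∎

## 7 Conclusions

For piecewise polynomial losses on a ball, exact prevention of forgetting bounds the total movement of the model, whatever the data and the weights. For polynomial losses of fixed degree $D\ge3$ in fixed dimension $d\ge3$, the worst-case exponent of $N$ lies between $\lfloor(d-1)/2\rfloor$ and $d$.

We do not determine this exponent exactly, and we do not claim that the factor $2^{O(d^4)}D^{O(d^2)}$ is optimal. The bounds are far too large to predict running times for modern networks. Corollary 2 concerns Algorithm 1, with exact gradients and one stored vector per worker, and does not cover GradMA as published.

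# Appendix

## A Monotone Curves from Long Chains

For $y\le y'$, let $[y,y']$ denote the closed box with these corners.

**Lemma A.1.** *Let $M$ be a compact smooth manifold without boundary, of dimension $k\ge1$, and let $y:M\to\mathbb R^n$ be smooth, with $n\ge k$. Let $B$ be a compact box with nonempty interior, and let $Q$ be a connected component of $y^{-1}(B)$. Suppose that any $k$ of $dy_1,\dots,dy_n$ are linearly independent at every point of $Q$.*

*If $p,p'\in Q$ and $y(p)\le y(p')$, then $p$ is joined to $p'$ in $Q$ by at most $n$ smooth arcs. Along each arc, $k-1$ coordinates of $y$ are constant and all others strictly increase.*

*Proof.* Assume $p\ne p'$. At a point of $Q$, a nonzero tangent vector is annihilated by at most $k-1$ of the $dy_j$, and those are independent.

*Step 1: $p$ and $p'$ lie in one component of $y^{-1}([y(p),y(p')])$.* For $\theta\ge0$, put
$$B_\theta=B\cap[y(p)-\theta\mathbf 1,\ y(p')+\theta\mathbf 1].$$
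For large $\theta$, the two points lie in one component of $y^{-1}(B_\theta)$. A nested intersection of compact connected sets is connected, so there is a least such $\theta$. Let $Q'\subset Q$ be the corresponding component, and suppose $\theta>0$. Then $B_\theta$ has nonempty interior.

No point $z\in Q'$ is isolated in $Q'$. A limit of secant directions gives a nonzero tangent vector at $z$ that points weakly inward at every face of $B_\theta$ containing $y(z)$. The differentials that annihilate this vector are independent, so a small perturbation points strictly inward at all these faces. A partition of unity then gives a smooth vector field on $M$ that points strictly inward at every point of $Q'$.

By compactness, its flow for a short time carries $Q'$ to a compact connected subset of $y^{-1}(\operatorname{int}B_\theta)$. Add the two short flow segments starting at $p$ and $p'$. The resulting set is connected and lies in $y^{-1}(B_{\theta'})$ for some $\theta'<\theta$. This contradicts minimality, so $\theta=0$.

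*Step 2: the arcs.* Call $j$ *saturated* if $y_j(p)=y_j(p')$. By Step 1, $p$ is not isolated in $y^{-1}([y(p),y(p')])$. Hence the pointed polyhedral cone
$$\{v\in T_pM:\ dy(v)\ge0,\ \ dy_j(v)=0\text{ for saturated }j\}$$
is nonzero. An extreme ray of this cone is annihilated by exactly $k-1$ of the $dy_j$. Their index set $J$ contains all saturated indices.

Follow the curve $\{y_J=y_J(p)\}$ in the direction of this ray. It stays in $Q$ while $y\le y(p')$. On $Q$, the arclength derivatives of the other coordinates cannot vanish, so by compactness they stay above a positive constant. After finite length, a further coordinate becomes saturated.

Repeat both steps from the new point. Each arc saturates a new coordinate, and the construction continues as long as the current point differs from $p'$. So it reaches $p'$ after at most $n$ arcs. ∎

Fix integers $n,\delta\ge2$, and put
$$\delta_*=4^{n^2}\delta,\qquad K=(9n\delta_*)^{n^2},\qquad E=n\delta_*^{\,n}.\tag{4}$$
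A piecewise smooth curve $\gamma$ has *complexity $E$* if, for all polynomials $g,g'$ of degree at most $\delta$:

- **(E1)** $g\circ\gamma$ takes almost every real value at most $E$ times;
- **(E2)** $(g,g')\circ\gamma$ lies in the zero set of a nonzero polynomial of degree at most $E$.

By (E1), the total variation of each coordinate of $\gamma$ is at most $E$ times the length of its range.

**Lemma A.2** (Chain lemma). *Let $\Omega=\{G_1>0,\dots,G_e>0\}\subset\mathbb R^{n_0}$ be bounded, with $e\ge1$ and $n_0+e\le n$. Let $y$ be a polynomial map with at most $n$ coordinates. Suppose that all $G_l$ and $y_j$ are polynomials of degree at most $\delta$, and that $p_1,\dots,p_K\in\Omega$ satisfy $y(p_1)<\dots<y(p_K)$.*

*Then for every $\epsilon>0$ there are an index $i$ and a curve $\gamma:[0,1]\to\Omega$ of complexity $E$ such that*
$$y(\gamma(0))\le y(p_i),\qquad y(p_{i+1})\le y(\gamma(1)),\tag{5}$$
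*and the total decrease of each $y_j$ along $\gamma$ is at most $\epsilon$.*

*Proof.* Repeat inequalities and coordinates so that $n_0+e=n$ and $y$ has $n$ coordinates. By Sard's theorem, choose a regular value $\eta$ of $(p,\varsigma)\mapsto(G_l(p)-\varsigma_l^2)_l$ with $0<\eta_l<\min_iG_l(p_i)$. Its preimage is a compact manifold in $\mathbb R^n$ that projects into $\Omega$ and contains lifts of all the $p_i$.

Milnor's bound [21, Theorem 3] implies that a subset of $\mathbb R^n$ defined by non-strict polynomial inequalities whose degrees sum to $\Sigma$ has at most $(2+\Sigma)^n$ components. Put $b=(2+4n\delta_*)^n$, so that $K\ge(b+3)^n$. We prove the following by induction on $k\le n-1$.

**Claim.** *Let $M\subset\mathbb R^n$ be compact and defined by $n-k$ equations $g_l=0$ with independent differentials. Let the $g_l$ and the $y_j$ have degree at most $4^{n(n-k)}\delta$. Suppose that $M$ contains $(b+3)^{k+1}$ points $p_i$ with strictly increasing $y$-values. Then there are arbitrarily small linear maps $\ell$ for which some curve in $M$ of complexity $E$ satisfies (5) and makes $y+\ell$ nondecreasing.*

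The claim implies the lemma, since the total decrease of $y_j$ is at most $\|\ell\|\,nE\operatorname{diam}M$.

For $k=0$, the set $M$ has at most $b$ points, so the claim is vacuous.

Let $k\ge1$. Choose a small generic $\ell$ and put $\tilde y=y+\ell$. We require that $|\ell_j|$ on $M$ be less than half of every gap $y_j(p_{i+1})-y_j(p_i)$. We also require that the polynomial
$$h=\prod_{|J|=k}\det\big(dg_1,\dots,dg_{n-k},(d\tilde y_j)_{j\in J}\big)$$
be nonzero at every $p_i$.

Split the points into consecutive blocks of size $b+3$. For each block, let $B$ be the box spanned by the $\tilde y$-values of its middle $b+1$ points. The set $M\cap\tilde y^{-1}(B)$ has at most $b$ components. So two of these points lie in one component $Q$.

*Case 1: for some block, $h$ has no zero on $Q$.* Lemma A.1 joins the two points by at most $n$ injective arcs along which $\tilde y$ is nondecreasing. This gives (5).

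Each arc satisfies $n-1$ equations of degree at most $\delta_*$ with independent differentials. By Bézout's inequality, it lies on an irreducible complex curve of degree at most $\delta_*^{n-1}$. On that curve, a polynomial of degree at most $\delta$ is constant or takes each value at most $\delta_*^n$ times. A pair of such polynomials maps the curve into a plane curve of degree at most $\delta_*^n$. Hence the concatenated arcs have complexity $E$.

*Case 2: for every block, $h$ has a zero on $Q$.* Choose a regular value $\eta'$ of $h^2|_M$ with $0<\eta'<\min_ih(p_i)^2$. Since each $Q$ is connected, it meets
$$M'=M\cap\{h^2=\eta'\}.$$
This is a compact manifold of dimension $k-1$, defined by equations with independent differentials. The degree bound grows by a factor of at most $2^{n+1}n\le4^n$.

Pick one point of $Q\cap M'$ for each block. These $(b+3)^k$ points have strictly increasing $\tilde y$-values. The induction hypothesis for $(M',\tilde y)$ gives, after a further small linear perturbation, a monotone curve that crosses the gap between the points chosen for two consecutive blocks.

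Let $p_i$ be the last point of the earlier block. Then $\tilde y(\gamma(0))\le\tilde y(p_{i-1})$ and $\tilde y(p_{i+2})\le\tilde y(\gamma(1))$. The smallness of $\ell$ now gives (5). ∎

## B Proof of Theorem 2

We first treat Assumption 1(a). Take $K$ and $E$ from (4) with $n=2d+9$ and $\delta=2D+2$, and put
$$C_0=16dE,\qquad A=16dE^3,\qquad\Lambda=24K^2AC_0.$$
Then $\Lambda\le2^{O(d^4)}D^{O(d^2)}$.

The first lemma says that a bounded algebraic curve can keep moving over only few scales.

**Lemma B.1.** *Consider a curve of complexity $E$. Let $x\in[-2,2]^d$ be $d$ of its coordinates, and let $w$ be a polynomial of degree at most $\delta$ that is positive along it. For $\theta\in(0,1]$, the values of $\log w$ at the times when $\theta|\dot w|\le w\|\dot x\|$ form a set of measure at most $A\log(2/\theta)$.*

*Proof.* Fix a coordinate $\xi$ of $x$. By (E2), the curve satisfies a nontrivial relation $\sum_{l=0}^Ew^lH_l(\xi)=0$ of degree at most $E$. Let $V$ be the set of points of $[-2,2]$ within distance $\theta$ of a complex root of some nonzero $H_l$. There are at most $E^2$ such roots, so $|V|\le2E^2\theta$.

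Factoring $H_l$ shows that $\log|H_l|$ oscillates by at most $E\log(5/\theta)$ on $[-2,2]\setminus V$. If $\xi\notin V$, the two largest terms of the relation, with indices $l\ne l'$, agree in absolute value within a factor $E$. So $\log w$ lies in an interval that depends only on $\{l,l'\}$ and has length at most
$$2\log E+2E\log(5/\theta)\le4E\log(5/\theta).$$

Let $W$ be the union of these intervals over all pairs and all $d$ coordinates. Then $|W|\le4dE^3\log(5/\theta)$.

When $\log w\notin W$, every coordinate lies in its set $V$. By (E1), $x$ travels a distance of at most $2dE^3\theta$ during these times. Those among them with $\theta|\dot w|\le w\|\dot x\|$ therefore contribute values of $\log w$ of measure at most $2dE^3$. The two contributions sum to at most $A\log(2/\theta)$. ∎

**Lifting a chain.** Let $x^1,\dots,x^K\in\mathcal C$ have strictly increasing values of $q_1$. Since $\mathcal C$ is a chain, every $q_j$ is nondecreasing along these points. Let numbers $\sigma^i>s(x^i)$ be given.

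Introduce variables $(x,\lambda,\sigma,\tau)\in\mathbb R^d\times\mathbb R^{r-1}\times\mathbb R\times\mathbb R$, and put
$$v=\nabla q_1(x)+\sum_{j\ge2}\lambda_j^2\nabla q_j(x),$$
$$\Omega=\{\|x\|^2<4,\ \ \|\lambda\|^2+\sigma^2<R^2,\ \ \sigma>0,\ \ \|v\|^2<\sigma^2,\ \ \tau^2<1\}.$$
For a large fixed $R$, the points lift to $p_i=(x^i,\lambda^i,\sigma^i,\tau^i)\in\Omega$ with $\tau^i$ strictly increasing. Our choice of $n$ leaves room for two more inequalities.

We will apply Lemma A.2, with tolerance $\epsilon$, to maps $y$ that include the coordinates $q_j+\epsilon\tau$ for $j\ge2$. These increase strictly along the $p_i$. On the resulting curve, each $q_j$ with $j\ge2$ has total decrease at most $(1+2E)\epsilon$. Since $\dot q_1=\langle v,\dot x\rangle-\sum_{j\ge2}\lambda_j^2\dot q_j$, we obtain
$$\dot q_1\le\sigma\|\dot x\|+\beta,\qquad\int\|\dot x\|\le4dE,\qquad\int\beta\le dR^2(1+2E)\epsilon,\tag{6}$$
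where $\beta=R^2\sum_{j\ge2}\max(-\dot q_j,0)$. In particular, $\int\beta\to0$ as $\epsilon\to0$.

**Lemma B.2.** *There is a set $\mathcal E\subset\mathbb R$ with fewer than $K$ elements such that $\operatorname{dist}(q_1(x),\mathcal E)\le C_0s(x)$ for all $x\in\mathcal C$.*

*Proof.* Consider the intervals $[q_1(x)-C_0s(x),\,q_1(x)+C_0s(x)]$ for $x\in\mathcal C$. If no $K$ of them are pairwise disjoint, then $K-1$ points meet them all. For finite families this follows from the greedy algorithm, and in general from compactness of $[-\infty,\infty]^{K-1}$.

Suppose instead that $x^1,\dots,x^K$ give disjoint intervals. Choose $\sigma^i>s(x^i)$ so that the intervals $[q_1(x^i)\pm C_0\sigma^i]$ are still separated by gaps of at least some $\mu>0$. Apply Lemma A.2, with $\epsilon\le\mu$, to
$$y=\big(q_1-C_0\sigma,\ q_1+C_0\sigma,\ (q_j+\epsilon\tau)_{j\ge2}\big).$$
Here $C_0$ enters only as a coefficient, so it does not affect $K$ or $E$.

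By (5), $q_1$ increases along the curve by at least $\Delta=C_0\sigma(0)+\mu$. Stop the curve when the increase first equals $\Delta$. The function $q_1-C_0\sigma$ decreases by at most $\epsilon$, so until that time
$$C_0\sigma\le C_0\sigma(0)+\Delta+\epsilon\le2\Delta.$$
Integrating (6) gives
$$\Delta\le\frac{2\Delta}{C_0}\,4dE+\int\beta=\frac\Delta2+\int\beta.$$
Hence $\mu\le2\int\beta$, which fails for small $\epsilon$. ∎

**Lemma B.3.** *Fix $c\in\mathbb R$, a sign, and an integer $m\ge1$. Put $w=\pm(q_1-c)$ and $\rho_m=2^{-m}C_0$. The set*
$$\{\log w(x):x\in\mathcal C,\ w(x)>\rho_ms(x)\}$$
*is covered by fewer than $K$ intervals of length $2A(m+1)$.*

*Proof.* Otherwise there are $K$ such points whose values of $\log w$ are pairwise at least $A(m+1)+\mu$ apart, for some $\mu>0$. Lift them with $s(x^i)<\sigma^i<w(x^i)/\rho_m$. Fix $0<w_0<\min_iw(x^i)$, and add the inequalities $w>\rho_m\sigma$ and $w>w_0$ to $\Omega$. Apply Lemma A.2 to $y=(q_1,(q_j+\epsilon\tau)_{j\ge2})$.

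Let $\nu=\pm\log w$, with the same sign as in $w$, so that $\dot\nu=\dot q_1/w$. By (5), $\nu$ increases by at least $A(m+1)+\mu$. By (6),
$$\dot\nu\le\|\dot x\|/\rho_m+\beta/w_0.$$

Put $\theta=2^{-m}\le\rho_m/2$. At times with $\theta|\dot\nu|>\|\dot x\|$, we get $\dot\nu\le|\dot\nu|/2+\beta/w_0$, and hence $\dot\nu\le2\beta/w_0$. By Lemma B.1, the values of $\nu$ at the other times have measure at most $A(m+1)$.

Almost every value between $\nu(0)$ and $\nu(1)$ is attained at a time with $\dot\nu>0$. Therefore $\mu\le2\int\beta/w_0$, which fails for small $\epsilon$. ∎

**Proof of Theorem 2 in case (a).** Take $\mathcal E$ from Lemma B.2. For $c\in\mathcal E$, let $U_{c,\pm,m}$ be the union of the intervals in Lemma B.3. Set $\psi=\infty$ on $\mathcal E$, and elsewhere
$$\psi(u)=\sum_{c\in\mathcal E}\sum_\pm\sum_{m\ge1}\frac{2\rho_m}{|u-c|}\,\mathbf 1\{\pm(u-c)>0,\ \log|u-c|\in U_{c,\pm,m}\}.$$

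Let $x\in\mathcal C$ with $q_1(x)\notin\mathcal E$, and let $c\in\mathcal E$ be nearest to $q_1(x)$. Then $w=|q_1(x)-c|$ satisfies $0<w\le C_0s(x)$. So $\rho_ms(x)<w\le2\rho_ms(x)$ for some $m\ge1$, and
$$\frac1{s(x)}\le\frac{2\rho_m}{w}\le\psi(q_1(x)).$$
Finally,
$$\int\psi\le2K\sum_{m\ge1}2\rho_m\cdot2KA(m+1)=24K^2AC_0=\Lambda.\qquad∎$$

**Proof of Theorem 2 in case (b).** We use three standard facts about globally subanalytic sets [22]:

- they are closed under first-order definitions;
- the members of a globally subanalytic family have boundedly many connected components, and these components again form such a family;
- a globally subanalytic real function on $(0,1]$ grows at most polynomially at $0$.

Run the same proof. On $\{\|x\|\le2\}$, every function that occurs in Lemma A.2 is a polynomial of bounded degree in the variables and in boundedly many partial derivatives of the $r$ pieces. Treat its coefficients and the vectors $\xi$ as parameters. All sets and arcs in the proof then belong to fixed globally subanalytic families, where each arc is parametrized by one of its strictly increasing coordinates.

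Degree bounds were used only for the component count $b$, for (E1), and, through (E2), for Lemma B.1. Uniform finiteness supplies $b$, and supplies (E1) for the coordinate functions, which is all that is needed. This defines finite constants $K$, $E$ and $C_0=16dE$.

For Lemma B.1, the times with $\theta|\dot w|\le w\|\dot x\|$ form boundedly many intervals on each arc. On each interval, $\log w$ varies by at most $\theta^{-1}$ times the length of $x$, and that length is bounded over the family. Let $R(\theta)$ be the supremum of $w(t)/w(t')$ over all arcs of the family and all $t,t'$ in one such interval. This function is finite, nonincreasing and globally subanalytic. Hence $R(\theta)\le(2/\theta)^{A'}$ for some $A'$, and Lemma B.1 holds with a finite $A\ge1$.

The rest of the proof is unchanged. ∎

## C Proofs of Theorem 1 and the Corollaries

**Proof of Theorem 1.** For a set $J$ of at most $d$ pieces, let $\mathcal C_J$ be the set of points of the trajectory at which all pieces in $J$ are active. Since no loss increases, $\mathcal C_J$ is a chain for these pieces. For $l\in J$, apply Theorem 2 with $q_l$ as the first piece. Call the resulting functions $s_{l,J}$ and $\psi_{l,J}$. There are at most $P^d$ pairs $(l,J)$.

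Write $F_l(t)=f_{i(l)}(x(t))$. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. So for almost every $t$, each active piece satisfies $\langle\nabla q_l,\dot x\rangle=\dot F_l\le0$.

By Carathéodory's theorem, the vector in Definition 1 can be written as $v=\sum_{l\in J}\lambda_l\nabla q_l$, with $\lambda_l>0$ and $J$ a set of at most $d$ active pieces. By definition, $s_{l,J}\le\|v\|/\lambda_l$. Therefore
$$a\|\dot x\|\le\sum_{l\in J}\frac{\lambda_l}{\|v\|}(-\dot F_l)\le\sum_{l\in J}\psi_{l,J}(F_l)(-\dot F_l),$$
with the convention $0\cdot\infty=0$.

Extend the sum to all pairs $(l,J)$ and integrate. Since $F_l$ is nonincreasing, each term integrates to at most $\int\psi_{l,J}\le\Lambda$. ∎

**Proof of Corollary 1.** By Carathéodory's theorem, each point of the sequence has a set $J$ of at most $d+1$ active pieces and an index $l\in J$ with $s_{l,J}=0$. There are at most $P^{d+1}$ such pairs. The points sharing a pair form a chain with distinct values of $q_l$. By Lemma B.2, there are fewer than $K\le\Lambda$ of them. ∎

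**Proof of Corollary 2.** We argue by induction on $t$. At Step 4, $x_t$ lies in the sublevel set of Assumption 3, and $\|\nabla f_i(x_t)-g_i\|\le r_i$ for all $i$.

*No forgetting.* Let $p=p_t\ne0$. For every $x\in\mathbb B$ on the segment from $x_t$ to $x_{t+1}$, constraint (1) gives
$$\|\nabla f_i(x)-g_i\|\le r_i+L\|p\|\le\frac{\langle p,g_i\rangle}{2\|p\|}.\tag{7}$$
Thus $\langle\nabla f_i(x),p\rangle\ge0$, and no loss increases while the segment is in $\mathbb B$. By Assumption 3, the segment never reaches the boundary of $\mathbb B$. This completes the induction.

*Length.* The point $p/2$ satisfies (1) strictly. So there are KKT multipliers $z\ge0$ with
$$\sum_i(\omega_i+z_i)g_i=\Big(\|p\|+\sum_iz_i(2r_i+4L\|p\|)\Big)\frac p{\|p\|}.\tag{8}$$
In particular, $p=\sum_i\lambda_ig_i$ for some $\lambda\ge0$. By (7), the vector $v=\sum_i\lambda_i\nabla f_i(x)\in\mathcal G(x)$ satisfies $\|v-p\|\le\|p\|/2$. The polygonal path through the iterates is therefore a no-forgetting trajectory with $a=\sqrt3/2$. Theorem 1 gives $\sum_t\|p_t\|\le2P^d\Lambda$.

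*Stationarity.* Let $\bar r_t=\max_ir_i$ at Step 4. We claim that
$$\pi(x_t)\le3\bar r_t+4L\|p_t\|.\tag{9}$$
If $p_t\ne0$, divide (8) by $\sum_i(\omega_i+z_i)$ and use $\sum_i\omega_i\ge1/(4L)$. This gives a convex combination of the $g_i$ of norm at most $2\bar r_t+4L\|p_t\|$, and (9) follows.

If $p_t=0$ and (9) fails, some unit vector $u$ has $\langle u,\nabla f_i(x_t)\rangle>3\bar r_t$ for all $i$. Then $\langle u,g_i\rangle>2\bar r_t$. A small positive multiple of $u$ satisfies (1) and is closer to $m_t$ than $0$ is, which is a contradiction.

If every worker is active infinitely often, finite length gives $\bar r_t\to0$. Then (9) yields $\pi(x_\infty)=0$.

*Uniform sampling.* The step $p_s$ contributes $L\|p_s\|$ to $\bar r_t$ only if some worker is absent from all of $\mathcal S_{s+1},\dots,\mathcal S_t$. This event is independent of $p_s$. Its probabilities sum over $t>s$ to at most
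$$\sum_{k\ge1}\min\{1,Ne^{-kS/N}\}\le\frac NS(1+\log N).$$
Summing (9) therefore gives
$$\sum_{t\ge0}\mathbb E\,\pi(x_t)\le L\Big(4+\frac{3N}S(1+\log N)\Big)\,2P^d\Lambda\le\frac{14LN(1+\log N)P^d\Lambda}{S}.\qquad∎$$
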